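# Network-Aware Subsidies Match Tolls for Heterogeneous Users, up to a Square-Root Margin in Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of the advantage of subsidies over tolls remains when users value money differently? Ferguson, Brown, and Marden showed that, for homogeneous users, the best subsidy bounded by $\beta$ times the latency is never worse than the best toll with the same bound. We extend this comparison to unknown price sensitivities in $[S_L,S_U]$, for non-atomic routing with continuous latencies and network-aware, flow-dependent incentives. Let $q=S_L/S_U$ and $\kappa=(1-q)\beta S_L/(1+q+\beta S_L)$. On every network and for every $\gamma>1$, the worst-case total latency of the optimal subsidy is at most $\frac1\gamma(1+\frac{\kappa}{\gamma-1})$ times that of the optimal toll serving $\gamma$ times the demand. A demand margin of $\sqrt\kappa$ therefore restores the original inequality. The bound holds even if the tolled users all have the known sensitivity $S_L$, and against that benchmark it is exact for $1<\gamma\le S_U/S_L$. With no margin, no finite factor holds on general networks when $\kappa>0$. On series-parallel networks with one origin-destination pair, no margin is needed.

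## I. Introduction

The performance of a shared network depends on the routes its users choose, and individually sensible choices can be collectively wasteful [2], [3]. An operator can intervene by charging for some edges or by paying users to take others. The size of either transfer is usually limited, so it matters which instrument achieves more under a given limit.

Tolls have received most of the attention. Unrestricted tolls can enforce an optimal flow when the users' price sensitivities are known [4], [5]. Tolls and cost modifications bounded by a fraction of the latency are studied in [6], [7]. Tolls for unknown sensitivities are designed in [8], and in [9] for known two-link networks.

Subsidies in routing are analyzed in [10], and Ferguson, Brown, and Marden [1] compare the two instruments directly. Their Theorem 1 shows that, in every congestion game with homogeneous users, optimal bounded subsidies perform at least as well as optimal bounded tolls. For heterogeneous users, their comparison under a common bound covers only network-agnostic affine incentives on parallel affine networks, where tolls eventually win [1, Thm. 5].

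This paper extends the game-by-game comparison to heterogeneous users. We measure the loss by the extra traffic that the toll must serve, following Roughgarden and Tardos [3]. They showed that a Nash flow without incentives costs at most $1/(\gamma-1)$ times the optimum at $\gamma$ times the demand. Doubling the demand is thus always enough. We find a smaller margin, which vanishes as the users become homogeneous.

Related bounds are known for uncontrolled perturbations of the users' costs. Meir and Parkes [11] bound the effect of biased users through a demand factor that depends on the topology. Kleer and Schäfer [12] treat worst-case deviations, and Cole, Lianeas, and Nikolova [13] determine the networks on which diversity helps. Cheng and Jiang [14] prove tight square-root bounds on the cost of approximate equilibria with polynomial latencies. Here the perturbation is chosen by a designer, and our main bound depends on neither the topology nor the latency class. The paper proceeds as follows.

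**Section III: Bounded Incentives with Heterogeneity.** Theorem 1 compares subsidies and tolls on every network.

**Section IV: Tightness of the Comparison.** Theorem 2 gives lower bounds that hold against all subsidy functions.

**Section V: Incentives in Series-Parallel Networks.** Theorem 3 finds the optimal performance of both instruments on these networks.

## II. Preliminaries

### A. System Model

A routing problem $G$ consists of a finite directed multigraph $(V,E)$, origin-destination pairs $(o_i,d_i)$ with demands $r_i$, and continuous, non-negative, non-decreasing latency functions $\ell_e$. A feasible flow $f$ divides each $r_i$ among the set $\mathcal P_i$ of simple $o_i$–$d_i$ paths. Its edge loads are $f_e$, and its total latency is
$$\mathcal L(f)=\sum_{e\in E}f_e\ell_e(f_e).$$
The minimum total latency is $\mathcal L^{\rm opt}(G)$. We write $\gamma G$ for $G$ with every demand multiplied by $\gamma$, and $(t)^+=\max\{t,0\}$.

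### B. Incentives

Each edge has an incentive function $\tau_e$ of its load. Each non-atomic user $x$ has a sensitivity $s_x$, and on a path $P$ observes the cost
$$J_x(P,f)=\sum_{e\in P}\big(\ell_e(f_e)+s_x\tau_e(f_e)\big).$$
In a *Nash flow*, every user takes a path of least observed cost. The set $\mathcal S$ contains all measurable assignments of sensitivities in $[S_L,S_U]$ to users, where $0<S_L\le S_U$.

We allow any incentives under which Nash flows exist for the populations considered. Continuous incentives have this property [15], and all incentives constructed below are continuous.

### C. Tolls, Subsidies & Performance Metrics

A *$\beta$-bounded toll* satisfies $0\le\tau_e\le\beta\ell_e$, and a *$\beta$-bounded subsidy* satisfies $-\beta\ell_e\le\tau_e\le0$. As in [1, Thm. 1], incentives are *network-aware*: they may depend on $G$, including its demands. They may also depend on $S_L$ and $S_U$, but not on the realized population.

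Let $\mathcal L^+(G,\mathcal S,\beta)$ be the infimum, over $\beta$-bounded tolls, of the worst total latency over all $s\in\mathcal S$ and all Nash flows. Define $\mathcal L^-(G,\mathcal S,\beta)$ in the same way for subsidies. Dividing by $\mathcal L^{\rm opt}(G)$, when it is positive, gives the optimal prices of anarchy $\mathrm{PoA}^\pm(G,\mathcal S,\beta)$.

We write $S_L$ in place of $\mathcal S$ when every user is known to have sensitivity $S_L$. This population belongs to $\mathcal S$, so
$$\mathcal L^\pm(G,S_L,\beta)\le\mathcal L^\pm(G,\mathcal S,\beta).\tag{1}$$
Throughout,
$$q=\frac{S_L}{S_U},\qquad b=\beta S_L,\qquad \kappa=\frac{(1-q)\,b}{1+q+b},\qquad \rho(\gamma,k)=\frac1\gamma\Big(1+\frac{k}{\gamma-1}\Big).$$
For $\gamma>1$, we have $\rho(\gamma,k)\le1$ exactly when $\gamma\ge1+\sqrt k$.

### D. Summary of Contributions

In this notation, the inequality of [1, Thm. 1] is
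$$\mathcal L^-(G,S_L,\beta)\le\mathcal L^+(G,S_L,\beta).\tag{2}$$
Theorem 1 replaces the left side by the worst case over $\mathcal S$, and scales the demand on the right by $1+\sqrt\kappa$. It contains (2) as the case $S_L=S_U$. Proposition 1 gives a version at equal demand for polynomial latencies.

Theorem 2 shows that the margin $\sqrt\kappa$ is always optimal within a factor $\sqrt2$. It is exactly optimal whenever $1+\sqrt\kappa\le S_U/S_L$. Theorem 3 removes the margin on series-parallel networks with one origin-destination pair.

## III. Bounded Incentives with Heterogeneity

### A. General Relation of Performance

**Theorem 1.** *For every routing problem $G$, bound $\beta\ge0$, and $\gamma>1$,*
$$\mathcal L^-(G,\mathcal S,\beta)\le\rho(\gamma,\kappa)\,\mathcal L^+(\gamma G,S_L,\beta)\le\rho(\gamma,\kappa)\,\mathcal L^+(\gamma G,\mathcal S,\beta).\tag{3}$$
*Moreover, including when $\kappa=0$,*
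$$\mathcal L^-(G,\mathcal S,\beta)\le\mathcal L^+\big((1+\sqrt\kappa)G,S_L,\beta\big).\tag{4}$$
*Both statements remain true if the subsidy's bound is reduced to $\beta/(1+b)$.*

We discuss the statement and introduce two lemmas before proving it. The margin $\sqrt\kappa$ is at most $\sqrt{1-S_L/S_U}$ for every bound $\beta$, and it is smaller when the bound is tight.

**Example 1.** Suppose sensitivities differ by up to a factor of two and $b=0.1$. Then $\kappa=1/32$ and $\sqrt\kappa\approx0.177$. On any network, the optimal subsidy facing its worst population does at least as well as the optimal toll serving about 17.7% more traffic.

The first lemma describes the flows that bounded incentives can induce in a homogeneous population. Such descriptions appear in [6], [7], and the rescaling of costs in its proof is that of [1, Lemma 1].

**Definition 1.** Let $\alpha\in[0,1]$. A feasible flow $g$ is *$\alpha$-supported* if there are weights
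$$(1-\alpha)\ell_e(g_e)\le c_e\le\ell_e(g_e)$$
under which every path used by $g$ is a shortest path for its origin-destination pair. Let $\Phi(G,\alpha)$ be the infimum of $\mathcal L(g)$ over these flows.

The function $\Phi$ is non-increasing in $\alpha$. Taking $c=0$ shows that $\Phi(G,1)=\mathcal L^{\rm opt}(G)$.

**Lemma 1.** *Let $\alpha^+=b/(1+b)$ and $\alpha^-=\min\{b,1\}$. Then $\mathcal L^\pm(G,S_L,\beta)\ge\Phi(G,\alpha^\pm)$.*

The second lemma turns a supported flow into a single subsidy that works for all populations. For $\alpha\in[0,1]$, put
$$\nu=1+q(1-\alpha),\qquad\kappa_\alpha=\frac{(1-q)\alpha}{\nu}.$$
Then $\kappa_{\alpha^+}=\kappa$ and $\kappa_1=1-q$.

**Lemma 2.** *Let $\gamma=1+\delta>1$ and $\lambda\in[1,\gamma]$. Let $g$ be an $\alpha$-supported flow of $\lambda G$ with weights $c$. Define*
$$m_e(\xi)=\min\big\{\max\{\ell_e(\xi),c_e\},\,\ell_e(g_e)\big\},\qquad \tau_e(\xi)=-\frac{2-\alpha}{\nu\gamma S_U}\big(m_e(\xi)-c_e\big).\tag{5}$$
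*This subsidy is $(\alpha/S_L)$-bounded. For every $s\in\mathcal S$, every Nash flow $f$ of $G$ under it satisfies*
$$\mathcal L(f)\le\Big(1+\frac{\kappa_\alpha}{\delta}\Big)\frac{\mathcal L(g)}{\lambda}+\frac1\delta\sum_e\Big(\frac{\gamma g_e}{\lambda}-f_e\Big)^+\big(\ell_e(f_e)-\ell_e(g_e)\big)^+.\tag{6}$$

Both lemmas are proved in the appendix. The subsidy (5) pays a fixed rate on the part of the latency between $c_e$ and $\ell_e(g_e)$. Its analysis uses the edge-by-edge method of [3], [16] and, like [14], combines the equilibrium conditions of two flows. To obtain the exact constant, we let the multiplier in this combination depend on the user's sensitivity.

*Proof of Theorem 1:* Apply Lemma 2 with $\lambda=\gamma$. Each summand in (6) is then zero, because $\ell_e$ is non-decreasing. Taking the infimum over $g$ gives
$$\mathcal L^-(G,\mathcal S,\alpha/S_L)\le\rho(\gamma,\kappa_\alpha)\,\Phi(\gamma G,\alpha).\tag{7}$$
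Set $\alpha=\alpha^+$, so that $\alpha/S_L=\beta/(1+b)\le\beta$. Lemma 1 and (1) give (3). If $\kappa>0$, choosing $\gamma=1+\sqrt\kappa$ gives (4).

If $\kappa=0$, apply Lemma 2 with $\lambda=1$ and $\alpha=\alpha^+$. A summand in (6) is nonzero only when $g_e<f_e<\gamma g_e$. Hence
$$\mathcal L(f)\le\mathcal L(g)+\sum_e g_e\big(\ell_e(\gamma g_e)-\ell_e(g_e)\big).$$
Let $\gamma\downarrow1$, take the infimum over $g$, and apply Lemma 1 to obtain (4). ∎

With $\alpha=1$, inequality (7) compares subsidies with the optimal flow of $\gamma G$. Its factor $\rho(\gamma,1-q)$ is below the factor $1/(\gamma-1)$ of [3], and approaches it as $q\to0$.

### B. Bounded Incentives in Polynomial Congestion Games

If latencies grow at a bounded rate, the demand margin can be exchanged for a factor in the price of anarchy.

**Proposition 1.** *Suppose the latencies of $G$ are polynomials of degree at most $p\ge1$ with non-negative coefficients. Then*
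$$\mathrm{PoA}^-(G,\mathcal S,\beta)\le\inf_{\delta>0}\Big(1+\frac\kappa\delta+\frac{(1+\delta)^p-1}{4}\Big)\,\mathrm{PoA}^+(G,S_L,\beta).$$
*The factor equals $1+\sqrt\kappa$ for $p=1$. For fixed $p$, it is at most $1+\sqrt{p\kappa}+O(\kappa)$.*

The proof is in the appendix. The square-root form parallels the bounds for approximate equilibria in [14]. We do not claim that this factor is tight.

## IV. Tightness of the Comparison

We next ask whether a better subsidy could improve Theorem 1. Define
$$R_\beta(\gamma)=\sup_G\frac{\mathcal L^-(G,\mathcal S,\beta)}{\mathcal L^+(\gamma G,S_L,\beta)},\qquad R(\gamma)=\sup_{\beta>0}\,\sup_G\frac{\mathcal L^-(G,\mathcal S,\beta)}{\mathcal L^+(\gamma G,\mathcal S,\beta)},$$
over problems with positive denominators. In $R_\beta$, the bound is fixed and the toll faces known users. In $R$, both instruments face the same uncertainty and the factor must hold for all bounds.

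**Theorem 2.** *Let $S_L<S_U$ and $\beta>0$.*

*(a) If $1<\gamma\le S_U/S_L$, then $R_\beta(\gamma)=\rho(\gamma,\kappa)$ and $R(\gamma)=\rho(\gamma,1-q)$.*

*(b) $R_\beta(\gamma)>1$ whenever $1<\gamma\le1+\sqrt{\kappa/2}$, and $R(\gamma)>1$ whenever $1<\gamma\le1+\sqrt{(1-q)/2}$.*

*(c) At equal demand, $\sup_G\mathcal L^-(G,\mathcal S,\beta)/\mathcal L^+(G,\mathcal S,\beta)=\infty$.*

*The lower bounds hold even if the subsidy is allowed an arbitrarily large bound.*

By (a) and (c), the margin in (4) cannot be reduced when $1+\sqrt\kappa\le S_U/S_L$. This condition holds for every $\beta$ once $S_U/S_L\ge(1+\sqrt5)/2$, since then $\sqrt\kappa\le\sqrt{1-q}\le(1-q)/q$.

All parts use one acyclic network. Fix $\gamma=1+\delta\ge1$ and parameters satisfying
$$0<qw<u<w<1,\qquad n_1\ge r>0,\qquad n_2>0,\qquad \delta n_2<r,\qquad\delta(n_1+n_2)<1.\tag{8}$$
For $M>0$, the problem $G_M$ has the following edges.

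| Edge | From, to | Latency at load $\xi$ |
|---|---|---|
| $e_1$ | $o\to v_1$ | $1$ |
| $e_2$ | $o\to v_2$ | $1-w$ |
| $e_3$ | $v_2\to v_3$ | $M(\xi-\gamma n_1)^+$ |
| $e_4$ | $v_1\to d_1$ | $0$ |
| $e_5$ | $v_3\to d_1$ | $w-u$ |
| $e_6$ | $v_3\to d_2$ | $0$ |
| $e_7$ | $v_1\to d_2$ | $M(\xi-\gamma n_2)^+$ |

There are four origin-destination pairs:

1. $(o,d_1)$ has demand $1$ and paths $P_1=e_1e_4$ and $P_1'=e_2e_3e_5$.
2. $(o,d_2)$ has demand $r$ and paths $P_2=e_2e_3e_6$ and $P_2'=e_1e_7$.
3. $(v_2,v_3)$ has demand $n_1-r$, possibly zero, and must use $e_3$.
4. $(v_1,d_2)$ has demand $n_2$ and must use $e_7$.

A subsidy large enough to keep insensitive users of pair 1 on $e_1$ also draws sensitive users of pair 2 onto it. The designer must therefore accept congestion on $e_3$ or $e_7$, which also delays the users who have no alternative.

**Lemma 3.** *Assume (8), and let $B=1+r(1-w)$.*

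*(i) Suppose $S\ge S_L$ and $(1+\beta S)(1-w)<1<(1+\beta S_L)(1-u)$. There is a $\beta$-bounded toll under which every Nash flow of $\gamma G_M$, for every population with sensitivities in $[S_L,S]$, has total latency $\gamma B$.*

*(ii) Subsidies satisfy*
$$\liminf_{M\to\infty}\ \inf_{\beta'\ge0}\mathcal L^-(G_M,\mathcal S,\beta')\ge B-u\delta n_1+\gamma(u-qw)\min\Big\{\frac{n_1}{1-q},\frac{n_2}{q}\Big\}.\tag{9}$$

The proof is in the appendix.

*Proof of Theorem 2:* The upper bounds in (a) follow from Theorem 1 and $\kappa\le1-q$. For the lower bounds, we first let $M\to\infty$. We then let $u$ and $w$ approach a common limit $\alpha$ as follows.

- For $R_\beta$, take $u\uparrow\alpha^+$ and $w\downarrow\alpha^+$. Lemma 3(i) applies with $S=S_L$, and $\alpha=\alpha^+$.
- For $R$, take $u\uparrow1$. For each $u$, choose $\beta$ with $(1+\beta S_L)(1-u)>1$, and then $w\in(u,1)$ with $(1+\beta S_U)(1-w)<1$. Lemma 3(i) applies with $S=S_U$, and $\alpha=1$.

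In both cases $u>qw$ eventually holds, and the denominator is at most $\gamma B$.

(a) Take $r=q$, $n_1=(1-q)/\delta$, and $n_2\uparrow q/\delta$. The condition $n_1\ge r$ is equivalent to $\gamma\le1/q$, so (8) holds. In the limit $B=\nu$, and the right side of (9) is
$$\nu-\alpha(1-q)+\frac{\gamma\alpha(1-q)}{\delta}=\nu\Big(1+\frac{\kappa_\alpha}{\delta}\Big).$$
Dividing by $\gamma\nu$ gives $\rho(\gamma,\kappa_\alpha)$.

(b) Here $\delta^2\le\kappa_\alpha/2$. If $\gamma\le1/q$, the claim follows from (a). Otherwise $q\delta>1-q$. Take $r=n_1=1/\gamma$ and $n_2\uparrow1/(\gamma\delta)$, which satisfy (8). In the limit, the right side of (9) minus $\gamma B$ equals
$$\frac{\alpha(1-q)}{q\delta}-\delta(1+r).$$
This is positive because $q\delta^2(1+r)<2\delta^2\le\kappa_\alpha\le\alpha(1-q)$.

(c) Take $\gamma=1$. Choose $u$ slightly below $b/(1+b)$ and $w$ slightly above $b/(q+b)$. Since $b/(1+b)>qb/(q+b)$, we may keep $u>qw$. Lemma 3(i) applies with $S=S_U$. With $r=1$ and $n_1=n_2\to\infty$, the right side of (9) diverges while $B$ stays fixed. ∎

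## V. Incentives in Series-Parallel Networks

A *series-parallel* network is built from single edges by repeatedly joining two two-terminal networks in series or in parallel. On these networks, heterogeneity above $S_L$ costs the designer nothing.

**Theorem 3.** *Let $G$ be series-parallel, with its terminals as the only origin-destination pair. For all $\beta\ge0$ and $S_U\ge S_L$,*
$$\mathcal L^-(G,\mathcal S,\beta)=\Phi\big(G,\min\{b,1\}\big)\le\Phi\Big(G,\frac{b}{1+b}\Big)=\mathcal L^+(G,\mathcal S,\beta).$$

Thus the crossover found in [1, Thm. 5] for network-agnostic affine incentives does not occur for network-aware ones. The following example shows that the theorem does not extend to all networks with one origin-destination pair, even with affine latencies.

**Example 2.** Route demand $2$ from $o$ to $d$. The edge $od$ has latency $\xi$, the edges $ov_1$ and $v_2d$ have latency $1+\xi$, and the edges $v_1d$, $ov_2$, $v_1v_2$ have latency zero. The unique optimum sends $1$ on the direct edge, $1/2$ on each side path $ov_id$, and nothing on $ov_1v_2d$. Let $S_L=\beta=1$ and $S_U=4$.

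Toll only the direct edge, raising the toll continuously from zero at loads up to $1$ to its bound at loads from $1+\eta$ on. Nobody uses $ov_1v_2d$, and each side path costs $2-f_{od}/2$. This forces $f_{od}\in[1,1+\eta]$, so $\mathrm{PoA}^+=1$.

Now give a mass $1/4$ sensitivity $4$ and the rest sensitivity $1$. Suppose a sequence of subsidized Nash flows approaches the optimal cost, and hence the optimal flow. Let $y_0,y_1,y_2$ be the latencies and $\sigma_0,\sigma_1,\sigma_2\ge0$ the payments on $od$, $ov_1$, $v_2d$. Eventually each side path has a user of sensitivity $1$, so $\sigma_i-\sigma_0\ge y_i-y_0\to1/2$ for $i=1,2$. Since $y_i\to3/2$, eventually
$$y_i-4\sigma_i<-4\sigma_0\le\min\{0,\,y_0-4\sigma_0\}.$$
All users of sensitivity $4$ then take $ov_1v_2d$, a contradiction. Hence $\mathrm{PoA}^->1$.

The proof of Theorem 3 uses the standard induction on overloaded and underloaded components [12], [17].

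*Proof of Theorem 3:* The middle inequality holds because $\alpha^+\le\alpha^-$. By Lemma 1 and (1), it remains to show $\mathcal L^\pm(G,\mathcal S,\beta)\le\Phi(G,\alpha^\pm)$. Fix a sign, put $\alpha=\alpha^\pm$, and let $g$ be $\alpha$-supported with weights $c$. A *component* is a network occurring in a fixed series-parallel decomposition of $G$.

*Step 1: Equalize path weights.* Process the components from the edges upward, so that all paths through a processed component $H$ have the same weight $c(H)$. Series compositions preserve this property. Suppose $H'$ and $H''$ are joined in parallel and $c(H')<c(H'')$. Then $g$ does not use $H''$, and we multiply the weights in $H''$ by $c(H')/c(H'')$. The paths used by $g$ remain shortest.

At the end, $0\le c_e\le\ell_e(g_e)$, and weights are unchanged wherever $g_e>0$. Moreover, $\sum_ec_ef_e=\sum_ec_eg_e$ for every feasible $f$.

*Step 2: Define the incentive.* For $\eta>0$, let $\chi_e(\xi)=\min\{1,(g_e-\xi)^+/\eta\}$. Use the subsidy $-\beta\chi_e\ell_e$ or the toll $\beta(1-\chi_e)\ell_e$. Fix any population and Nash flow $f$. Let $j_e(s)$ be the cost of $e$ observed at sensitivity $s$, divided by $1+b$ in the toll case. For every $s\ge S_L$,
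$$\begin{aligned}f_e\le g_e-\eta&\ \Longrightarrow\ j_e(s)\le(1-\alpha)\ell_e(f_e)\le c_e,\\ f_e\ge g_e&\ \Longrightarrow\ j_e(s)\ge\ell_e(f_e)\ge c_e.\end{aligned}\tag{10}$$

Let $D_s(H)$ be the least $j(s)$-cost of a path through $H$. Any user $x$ crossing $H$ pays $D_{s_x}(H)$ there. The functions $s\mapsto D_s(H)$ are all non-increasing under the subsidy, and all non-decreasing under the toll. Of any two users, one therefore has the weakly larger value on every component. Call this the *costlier* user.

*Step 3: Compare components.* Let $f_H$ and $g_H$ be the flows through $H$, and $|H|$ its number of edges. We claim:

- (A) If $f_H\le g_H-|H|\eta$, then $D_s(H)\le c(H)$ for all $s\ge S_L$.
- (B) If $f_H>g_H$, then some user $x$ crossing $H$ has $D_{s_x}(H)\ge c(H)$.

For an edge, both follow from (10). In a parallel composition, at least one part satisfies the hypothesis, and its conclusion passes to $H$. In a series composition, both parts satisfy the hypothesis and have the same users. Add their conclusions, using the costlier of the two users for (B).

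*Step 4: Bound the overload.* Suppose an edge $e$ has both $f_e>g_e+|E|\eta$ and $\ell_e(f_e)>c_e$. We show that each component $H$ containing $e$ satisfies
$$f_H>g_H+(|E|-|H|)\eta,\qquad D_{s_x}(H)>c(H)\ \text{ for some user $x$ crossing }H.\tag{11}$$
For $H=e$, this follows from (10). Let $H$ be composed of $H'$, which satisfies (11) with user $x$, and $H''$.

In a series composition, the flow inequality is inherited, and $f_{H''}>g_{H''}$. Apply (B) to $H''$ and take the costlier of the two users.

In a parallel composition, $x$ chooses $H'$, so
$$D_{s_x}(H'')\ge D_{s_x}(H)=D_{s_x}(H')>c(H)=c(H'').$$
By (A), $f_{H''}>g_{H''}-|H''|\eta$. Adding the flows through the two parts gives (11).

For the whole network, (11) says that $f$ routes more traffic than $g$, which is false. Hence every edge has $f_e\le g_e+|E|\eta$ or $\ell_e(f_e)\le c_e$. With Step 1, this gives
$$\mathcal L(f)=\sum_ec_eg_e+\sum_ef_e\big(\ell_e(f_e)-c_e\big)\le\sum_ec_eg_e+\sum_e(g_e+|E|\eta)\big(\ell_e(g_e+|E|\eta)-c_e\big).$$
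The right side does not depend on the population, and tends to $\mathcal L(g)$ as $\eta\downarrow0$. Taking the infimum over $g$ completes the proof. ∎

## VI. Conclusion

For network-aware incentives, the advantage of bounded subsidies survives unknown heterogeneity up to a demand margin of $\sqrt\kappa$. Some margin is unavoidable on general networks when $\kappa>0$, and none is needed on series-parallel networks with one origin-destination pair. Two quantities remain undetermined: the exact factor for $\gamma>S_U/S_L$, and the exact factor at a fixed $\beta$ when the toll also faces unknown users.

## Appendix

*Proof of Lemma 1:* Let $g$ be a Nash flow for the homogeneous population. Under a toll, the weights $c_e=(\ell_e(g_e)+S_L\tau_e(g_e))/(1+b)$ show that $g$ is $\alpha^+$-supported. Under a subsidy with $b<1$, the weights $c_e=\ell_e(g_e)+S_L\tau_e(g_e)$ show that $g$ is $b$-supported. If $b\ge1$, use $c=0$. ∎

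*Proof of Lemma 2:* Put $\Lambda=(2-\alpha)/\nu$. Direct calculation gives
$$1-q\Lambda=\frac{1-q}{\nu},\qquad\Lambda-1=\frac{(1-q)(1-\alpha)}{\nu}.\tag{12}$$
Since $c_e\ge(1-\alpha)\ell_e(g_e)\ge(1-\alpha)m_e(\xi)$, we also have
$$0\le m_e(\xi)-c_e\le\alpha m_e(\xi).\tag{13}$$
If $\ell_e(\xi)\le c_e$, the subsidy is zero. Otherwise $m_e(\xi)\le\ell_e(\xi)$. By (12), $\Lambda/S_U\le1/S_L$, so (13) gives $|\tau_e(\xi)|\le\alpha\ell_e(\xi)/S_L$.

Fix a population and a Nash flow $f$. Abbreviate $y_e=\ell_e(f_e)$, $m_e=m_e(f_e)$, $\tau_e=\tau_e(f_e)$, and $t_e=m_e-c_e$. Let $\mu$ be the affine function on $[S_L,S_U]$ with $\mu(S_L)=1$ and $\mu(S_U)=1-\kappa_\alpha$. If $S_L=S_U$, then $\kappa_\alpha=0$ and $\mu=1$. In all cases $\mu\ge0$. Define
$$\psi_e(s)=m_e+\gamma s\tau_e-\mu(s)c_e.$$
By (5) and (12),
$$\psi_e(S_L)=(1-q\Lambda)t_e=\frac{1-q}{\nu}\,t_e,$$
$$\psi_e(S_U)=(1-\Lambda)t_e+\kappa_\alpha c_e=\frac{1-q}{\nu}\,(\alpha m_e-t_e).$$
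By (13), both values lie in $[0,\kappa_\alpha m_e]$. As $\psi_e$ is affine,
$$0\le\psi_e(s)\le\kappa_\alpha m_e\qquad\text{for all }s\in[S_L,S_U].\tag{14}$$

The flow $z=g/\lambda$ is feasible for $G$. Consider a user of sensitivity $s$ who takes path $P$ in $f$, and any path $Q$ that $z$ uses for the same pair. The user weakly prefers $P$, while $Q$ is shortest for $c$. Multiplying these two inequalities by $\gamma$ and $\mu(s)$ and adding gives
$$\sum_{e\in P}\big(\gamma(y_e+s\tau_e)-\mu(s)c_e\big)\le\sum_{e\in Q}\big(\gamma(y_e+s\tau_e)-\mu(s)c_e\big).$$
Each summand equals $h_e+\psi_e(s)$, where $h_e=\gamma y_e-m_e$. By (14),
$$\sum_{e\in P}h_e\le\sum_{e\in Q}(h_e+\kappa_\alpha m_e).$$
The sensitivity no longer appears. Averaging over $Q$ according to $z$ and integrating over users yields
$$\sum_ef_eh_e\le\sum_ez_e(h_e+\kappa_\alpha m_e).$$
Write $h_e=\delta y_e+(y_e-m_e)$ on the left and $h_e=\delta m_e+\gamma(y_e-m_e)$ on the right. Then
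$$\delta\mathcal L(f)\le(\delta+\kappa_\alpha)\sum_ez_em_e+\sum_e(\gamma z_e-f_e)(y_e-m_e).\tag{15}$$

The first sum is at most $\mathcal L(g)/\lambda$, because $m_e\le\ell_e(g_e)$. For the second, if $y_e<m_e$, then $y_e<\ell_e(g_e)$. This gives $f_e<g_e\le\gamma z_e$, so the term is negative. If $y_e>m_e$, then $m_e=\ell_e(g_e)$. In every case, the term is at most $(\gamma z_e-f_e)^+(y_e-\ell_e(g_e))^+$. Dividing (15) by $\delta$ gives (6). ∎

*Proof of Proposition 1:* Apply Lemma 2 with $\lambda=1$ and $\alpha=\alpha^+$. A nonzero summand in (6) has $f_e=(1+t\delta)g_e$ for some $t\in(0,1)$. Convexity and $\ell_e(\gamma g_e)\le\gamma^p\ell_e(g_e)$ bound that summand by
$$(1-t)\delta g_e\cdot t(\gamma^p-1)\ell_e(g_e)\le\frac{\delta(\gamma^p-1)}{4}\,g_e\ell_e(g_e).$$
Sum over edges, take the infimum over $g$ and $\delta$, and apply Lemma 1. The stated estimates follow from $\delta=2\sqrt{\kappa/p}$, which is the minimizer when $p=1$, or from $\delta\downarrow0$ if $\kappa=0$. ∎

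*Proof of Lemma 3:* (i) Charge $\beta\ell_e$ on $e_2$ and $e_5$, and nothing elsewhere. Path $P_1'$ costs at least $(1+\beta S_L)(1-u)>1$, so all of pair 1 takes $P_1$. The load on $e_3$ is then at most $\gamma n_1$, and its latency is zero. Path $P_2$ costs at most $(1+\beta S)(1-w)<1$, so all of pair 2 takes $P_2$. The load on $e_7$ is $\gamma n_2$, and its latency is also zero. The total latency is therefore $\gamma B$.

(ii) Give pair 2 sensitivity $S_U$ and everyone else sensitivity $S_L$. Fix a subsidy with any bound, and a Nash flow $f$ of $G_M$. Let $x_1$ and $x_2$ be the masses on $P_1'$ and $P_2'$. The latencies of $e_3$ and $e_7$ are
$$y_3=M(x_1-x_2-\delta n_1)^+,\qquad y_7=M(x_2-\delta n_2)^+.$$
We claim that, for all $M$ above a threshold independent of the subsidy,
$$(1-q)y_3+qy_7\ge u-qw.\tag{16}$$
If $x_2=r$, then $y_7=M(r-\delta n_2)$. If $x_1=1$, then $y_3+y_7\ge M(1-\delta n_1-\delta n_2)$. In either case, (8) gives (16) for large $M$.

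Otherwise both $P_1$ and $P_2$ are used. Let $\sigma_j=-\tau_{e_j}(f_{e_j})\ge0$ and $\Delta=\sigma_1-\sigma_2-\sigma_3$. Boundedness forces $\sigma_4=\sigma_6=0$. The Nash conditions on $P_1$ and $P_2$ give
$$S_L\Delta\ge u-y_3+S_L\sigma_5\ge u-y_3,$$
$$S_U\Delta\le w+y_7-y_3-S_U\sigma_7\le w+y_7-y_3.$$
Thus $u-y_3\le q(w+y_7-y_3)$, which is (16).

The total latency is
$$\mathcal L(f)=B-ux_1+wx_2+f_{e_3}y_3+f_{e_7}y_7.$$
Since $u<w<1$ and $x_1-x_2\le\delta n_1+y_3/M$, we have $-ux_1+wx_2\ge-u\delta n_1-y_3/M$. The latencies $y_3$ and $y_7$ are positive only at loads above $\gamma n_1$ and $\gamma n_2$, respectively. For large $M$, (16) therefore gives
$$\begin{aligned}\mathcal L(f)&\ge B-u\delta n_1+\Big(\gamma n_1-\frac1M\Big)y_3+\gamma n_2y_7\\&\ge B-u\delta n_1+(u-qw)\min\Big\{\frac{\gamma n_1-1/M}{1-q},\frac{\gamma n_2}{q}\Big\}.\end{aligned}$$
Letting $M\to\infty$ proves (9). ∎
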